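# The Leading Error Term of Fuzzy Policy Iteration for Undiscounted Optimal Control of Generic and Locally Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the leading term of the value error that a triangular fuzzy approximator leaves in undiscounted policy iteration. The system has an invariant compact convex state space, finitely many actions, smooth data, nonsingular Jacobians and a finite optimal cost. At the equilibrium, the zero action has a stable linearization $A$ and a nondegenerate cost. The cores form a uniform grid of spacing $\Delta$ through the equilibrium, and each evaluation is run to its limit. For almost every $A$, the error divided by $\Delta^2\log(1/\Delta)$ converges in $L^1$ to $\operatorname{tr}G/(6\log(1/\rho))$, where $G$ is the Lyapunov matrix and $\rho$ is the spectral radius of $A$. If the zero action has linear dynamics and quadratic cost near the equilibrium, we settle every $A$. Either the error does not tend to zero, or the same law holds with a positive constant given by a Markov chain on frequencies. An arithmetic criterion separates the two cases. For a scalar gain, the constant takes its generic value exactly when the gain is transcendental.

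**Keywords** Approximate policy iteration · Fuzzy approximator · Error asymptotics · Stochastic rounding · Lattice tiling

## Introduction

Reinforcement learning and adaptive dynamic programming solve optimal control problems by computing value functions. On a continuous state space these functions must be approximated. With a discount factor, old approximation errors fade geometrically. Without one, they accumulate along the whole trajectory.

Zhu, Zhao, He and Ji [14] proved convergence of undiscounted approximate policy iteration (API) under conditions that include a small *relative* approximation error. They implemented the method with triangular fuzzy sets (Fuzzy-API) and bounded the *absolute* error of one projection. The two estimates do not meet at the equilibrium. With cores $\Delta\mathbb Z$, the approximation of $x^2$ on $[-\Delta,\Delta]$ is $\Delta|x|$, whose relative error is unbounded at every resolution. We therefore ask how large the error of Fuzzy-API actually is.

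For discounted problems, Gordon [3] interpreted averaging approximators as Markov chains, and Buşoniu et al. [2] proved consistency of fuzzy approximation. Romero et al. [9] showed that the interpolated policy of a discounted grid scheme can fail to stabilize on all fine grids. These works do not determine the accumulated undiscounted error.

Related chains occur in finite-precision arithmetic. Liu [8] studied the suppression of limit cycles by dither in second-order filters. Kim and Park [6] bounded hitting times of stochastically rounded gradient descent, whose iteration matrix is symmetric. Vladimirov [13] proved equidistribution of deterministic rounding errors over bounded time intervals for nonresonant linear maps. Our question involves nonsymmetric and resonant matrices, nonlinear maps, and a horizon that grows with the resolution.

Under Assumptions 1 and 2 below, we prove that the error is $c\Delta^2\log(1/\Delta)$ to leading order in $L^1$, with an explicit $c$, whenever the Jacobian at the equilibrium has algebraically independent entries. For locally linear systems we decide exactly when such a law holds, and we find its constant, which depends on the arithmetic of the Jacobian. To our knowledge, both results are new.

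Sects. "Optimal Control Problem" and "Fuzzy Policy Iteration" fix the setting. Sect. "Convergence of Fuzzy Policy Evaluation" gives the arithmetic criterion, and Sect. "Error of Fuzzy Policy Iteration" proves the error law. Examples and a discussion follow.

## Optimal Control Problem

Let $x_{k+1}=f(x_k,u_k)$ on a compact convex set $\Omega\subset\mathbb R^n$ with $0$ in its interior. The action set $U$ is finite and contains $0$, and $f(0,0)=0$. Let $V^*$ be the minimum of $\sum_k r(x_k,u_k)$, and let $h^*$ be an optimal policy.

**Assumption 1** On a neighborhood of $\Omega$, each $f(\cdot,u)$ and $r(\cdot,u)$ is $C^3$, $D_xf$ is nonsingular, and $r>0$ except at $(0,0)$. Moreover, $f(\Omega,u)\subset\operatorname{int}\Omega$, and $r(x,0)=x^\top Rx+O(|x|^3)$ with $R$ positive definite.

**Assumption 2** The matrix $A=D_xf(0,0)$ has spectral radius $\rho<1$, and $V^*$ is finite on $\Omega$.

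**Definition 1** The system is *generic* if the entries of $A$ are algebraically independent over $\mathbb Q$, which holds for almost every $A$. It is *locally linear* if $f(x,0)=Ax$ and $r(x,0)=x^\top Rx$ near $0$.

Let $G=R+A^\top GA$ and $\|x\|^2=x^\top Gx$, so that $\|A\|<1$. Fix a small compact convex neighborhood $\Omega'$ of $\Omega$ with $f(\Omega',u)\subset\Omega$ for all $u$. Put
$$F=f(\cdot,0),\qquad V=\sum_{t\ge0}r(F^t(\cdot),0),\qquad r_1=\min_{x\in\Omega',\,u\ne0}r(x,u).$$

Choose $\alpha<1$ and a closed $\|\cdot\|$-ball $\Omega_0$ about $0$ such that $2\Omega_0\subset\Omega$, and such that $\|DF\|\le\alpha$ and $2V<r_1$ on $2\Omega_0$. For a locally linear system, take $2\Omega_0$ inside the linear region. Then $V^*=V$ and $h^*=0$ on $2\Omega_0$. The derivatives of $F^t$ up to order three are $O(\alpha^t)$ there, so $V$ is $C^3$. Its Hessian at $0$ is $2G$.

Throughout, $L=\log(1/\Delta)$ and $\omega(s)=\exp(2\pi\mathrm i s)$. The $e_i$ are the unit vectors, and $C$ denotes constants independent of $\Delta$.

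## Fuzzy Policy Iteration

The triangular approximator with cores $\Delta\mathbb Z^n$ is
$$P\phi(x)=\sum_{l\in\mathbb Z^n}\mu(x/\Delta-l)\,\phi(\Delta l),\qquad \mu(z)=\prod_i\max(0,1-|z_i|).$$
For small $\Delta$, the cores active on $\Omega$ lie in $\Omega'$. Following [14], a policy $h$ on these cores is evaluated by
$$\hat V^h_0=0,\qquad \hat V^h_{j+1}=P\big[r(\cdot,h(\cdot))+\hat V_j^h(f(\cdot,h(\cdot)))\big].\tag{1}$$
The iterates increase to a limit $\hat V^h$. We call $h$ *proper* if $h(0)=0$ and $\hat V^h$ is finite. Fuzzy-API alternates this evaluation with greedy improvement, keeping the current action in a tie.

Memberships can be read as transition probabilities [3]. Fuzzy-API is then exact policy iteration for a finite stochastic shortest path problem with positive costs off the terminal core $0$. For such a problem, policy iteration from a proper policy stops at an optimal policy after finitely many steps [1]. Its final value satisfies
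$$\hat V^*=P\big[\min_u\{r(\cdot,u)+\hat V^*(f(\cdot,u))\}\big].\tag{2}$$

A *rounding* of $z\in\mathbb R^n$ is the random point $\lfloor z+w\rfloor$, with $w$ uniform on $[0,1)^n$. It equals $l$ with probability $\mu(z-l)$. Its mean is $z$, and its coordinates are independent with variances $\nu(z_i)$, where
$$\nu(s)=\{s\}(1-\{s\})=\sum_{k\ge1}\frac{1-\cos2\pi ks}{\pi^2k^2}.$$
If two roundings use the same $w$, their difference is a rounding of the difference:
$$\lfloor z+w\rfloor-\lfloor z'+w\rfloor=\big\lfloor z-z'+\{z'+w\}\big\rfloor.\tag{3}$$

The zero policy is evaluated along the chain
$$X_t=\text{a rounding of }Z_t,\qquad Z_{t+1}=F(\Delta X_t)/\Delta .\tag{4}$$
For small $\Delta$, if $\Delta Z_0\in\frac32\Omega_0$, then all $\Delta X_t$ lie in $2\Omega_0$. Write $D=\hat V^0-V$ for the evaluation error. We have $r(\Delta X_t,0)=V(\Delta X_t)-V(\Delta Z_{t+1})$. So, if the chain reaches $0$ almost surely, telescoping gives
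$$D(\Delta Z_0)=\sum_{t\ge0}\mathbb E\,(PV-V)(\Delta Z_t).\tag{5}$$

## Convergence of Fuzzy Policy Evaluation

In this section $A$ is any nonsingular matrix with $\rho<1$. The *lattice chain* is (4) with $Z_{t+1}=AX_t$. It does not depend on $\Delta$. A *successor* of $x\in\mathbb Z^n$ is a lattice point $y$ with $|y-Ax|_\infty<1$. We say that $x$ *leads to* $0$ if some sequence of successors from $x$ reaches $0$.

**Definition 2** $A$ is *absorbing* if every lattice point leads to $0$.

With $\beta=\max_{|e|_\infty\le1}\|e\|$, successors satisfy $\|y\|\le\alpha\|x\|+\beta$. So every path from $x$ enters the finite set
$$K=\{y\in\mathbb Z^n:\|y\|\le1+\beta/(1-\alpha)\}$$
within $O(\log(2+\|x\|))$ steps and stays there. Hence, if $A$ is absorbing, there is $\gamma<1$ such that
$$\Pr(Z_t\neq0)\le C\gamma^t\quad\text{uniformly for bounded }Z_0.\tag{6}$$

We next pass to frequencies, as in the analysis of dithered quantizers [4]. Let $\operatorname{sinc}s=\sin(\pi s)/(\pi s)$ and $S(\xi)=\prod_i\operatorname{sinc}^2\xi_i$. This is the Fourier transform of $\mu$. It vanishes exactly when some $\xi_i$ is a nonzero integer. Poisson summation gives
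$$\sum_l\mu(z-l)\,\omega(\theta\cdot l)=\sum_{k\in\mathbb Z^n}S(\theta+k)\,\omega((\theta+k)\cdot z).\tag{7}$$
At $z=0$ this says $\sum_kS(\theta+k)=1$. Define the *dual chain* by choosing $\xi_{t+1}\in A^\top\xi_t+\mathbb Z^n$ with probability $S(\xi_{t+1})$. Applying (7) repeatedly, for fixed $Z_0$ and $\xi_0$ we obtain
$$\mathbb E\,\omega(\xi_0\cdot Z_t)=\mathbb E\,\omega(\xi_t\cdot Z_0).\tag{8}$$

**Lemma 1** If $A$ is absorbing, there is a random time $\tau$ such that $|\xi_\tau|\le1$ and $\xi_{t+1}=A^\top\xi_t$ for all $t\ge\tau$. Its mean is bounded independently of $\xi_0$.

*Proof* Average (8) over $Z_0\in[-\frac12,\frac12]^n$. By (6),
$$\mathbb E\Big[1-\prod_i\operatorname{sinc}\xi_{t,i}\Big]\le C\gamma^t .$$
The bracket is nonnegative and bounded away from zero outside each neighborhood of $0$. So $\Pr(|\xi_t|>\epsilon)\le C_\epsilon\gamma^t$.

Take $\epsilon$ with $(1+|A^\top|)\epsilon<1$, and let $\tau$ be the first time from which $|\xi_t|\le\epsilon$ always holds. Its mean is uniformly bounded. For $t\ge\tau$, the integer vector $\xi_{t+1}-A^\top\xi_t$ has length below one, so it vanishes. □

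**Definition 3** An *obstruction* is a nonempty finite union $Y$ of sets $\theta_i+W_i+\mathbb Z^n$, with $\theta_i\in\mathbb Q^n$ and rational subspaces $W_i$, such that $0\notin Y$ and
$$\theta\in Y,\ S(\theta)>0\ \Longrightarrow\ A^\top\theta\in Y.$$

The next proof borrows three ideas. Maximal sets of states that cannot be merged come from the road coloring problem [12]. The dilation step is Tijdeman's lemma [11], with the prime-power argument used in [5]. Invariant Fourier zero sets occur in the theory of self-affine tiles [7, 10].

**Theorem 1** A nonsingular matrix with spectral radius below one is absorbing if and only if it has no obstruction.

*Proof* Let $Y$ be an obstruction. It is closed, and a dual chain started in $Y\cap[0,1)^n$ stays in $Y$. This chain cannot tend to $0$, so $A$ is not absorbing, by Lemma 1.

Conversely, suppose that $A$ is not absorbing.

*Step 1: separated sets.* Put $\Gamma_w(x)=\lfloor Ax+w\rfloor$ for $w\in[0,1)^n$. By (3), as $w$ varies, $\Gamma_w(x)-\Gamma_w(x')$ runs through exactly the successors of $x-x'$. So a composition of these maps can merge $x$ and $x'$ if and only if $x-x'$ leads to $0$.

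Call a finite subset of $\mathbb Z^n$ *separated* if no two of its points can be merged. Translations and the maps $\Gamma_w$ preserve this property and the size of the set. Iterating $\Gamma_0$ moves any finite set into $K$. Thus separated sets have a largest size $m$, with $2\le m\le|K|$. Let $\mathcal Q$ be the family of those of size $m$.

*Step 2: a common transversal.* Let $a,a'$ be equal or mergeable. We claim that some $B\subset\mathbb Z^n$ contains both and meets every $Q\in\mathcal Q$ exactly once.

In a finite box containing $a$ and $a'$, merge these two points. Continue merging until the image of the box is separated. This image has at most $m$ points, so each $Q\in\mathcal Q$ inside the box maps bijectively onto it. The fiber containing $a$ therefore meets each such $Q$ once. Let the box grow and take a pointwise convergent subsequence of the fibers. The limit is $B$.

*Step 3: dilation.* Put $T_Q\phi(x)=\sum_{q\in Q}\phi(x+q)$. Then $T_Q1_B=1$ for $Q\in\mathcal Q$. For a prime $p>m$,
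$$T_{pQ}1_B\equiv T_Q^{\,p}1_B=m^{p-1}\equiv1\pmod p.$$
The left side lies in $[0,m]$, so it equals $1$. This holds for every $B$ from Step 2. Hence no two points of $pQ$ are mergeable, and $pQ\in\mathcal Q$. With $M=m!$, it follows that $(1+jM)Q\in\mathcal Q$ for all integers $j\ge0$.

*Step 4: the zero set.* Let $\hat Q(\theta)=\sum_{q\in Q}\omega(\theta\cdot q)$, and let $Y$ be the common zero set of all $\hat Q$ with $Q\in\mathcal Q$. Clearly $0\notin Y$. By Hilbert's basis theorem, finitely many sets $Q_i$ suffice to define $Y$.

If $Y$ were empty, $1/\sum_i|\hat Q_i|^2$ would be smooth and would have summable Fourier coefficients. Then $\sum_iT_{-Q_i}T_{Q_i}$ would be invertible on bounded functions. But it annihilates $1_B-1/m\ne0$. So $Y$ is nonempty.

For $\theta\in Y$, Step 3 gives
$$\sum_{q\in Q_i}\omega(\theta\cdot q)\,\omega(M\theta\cdot q)^j=0\qquad(j\ge0).$$
Partition each $Q_i$ by the value of $\omega(M\theta\cdot q)$. By the Vandermonde determinant, the sum of $\omega(\theta\cdot q)$ over each class vanishes. So $Y$ contains every solution $\theta'$ of the system
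$$\theta'\cdot(q-q')\equiv\theta\cdot(q-q')\pmod1\qquad(q,q'\text{ in a common class}).$$
The right sides lie in $M^{-1}\mathbb Z$, so only finitely many such systems occur. By the Smith normal form, $Y$ has the shape required in Definition 3.

Finally, $\Gamma_w(Q)\in\mathcal Q$, and $\Gamma_w(q)-w=Aq-\{Aq+w\}$. So for $\theta\in Y$,
$$0=\int_{[0,1)^n}\sum_{q\in Q}\omega\big(\theta\cdot(\Gamma_w(q)-w)\big)\,dw=\hat Q(A^\top\theta)\int_{[0,1)^n}\omega(-\theta\cdot w)\,dw.$$
The last integral has squared modulus $S(\theta)$. Thus $Y$ is an obstruction. □

The criterion yields tests that can be read directly from the entries.

**Theorem 2** Let $A$ be nonsingular with spectral radius below one.

(a) If each column has at most one nonzero integer entry, and that entry is $\pm1$, then $A$ is absorbing.

(b) For $n=2$, $A$ fails to be absorbing if and only if one of its rows is integral and some prime divides the off-diagonal entry of that row but not its diagonal entry.

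*Proof* Let $Y$ be an obstruction. Consider its subspaces $W$ of the largest dimension $d$. For each, let $Y_W$ be the union of the sets $\theta_i+W_i+\mathbb Z^n$ with $W_i=W$. Every $d$-dimensional affine subspace in $Y$ is one of the listed translates, since countably many smaller ones cannot cover it.

Take $\theta\in Y_W$ with $S(\theta)>0$, which is possible by periodicity. Then $S>0$ on a dense subset of $\theta+W$. So $A^\top(\theta+W)\subset Y$, and $A^\top\theta\in Y_{A^\top W}$. In particular, $A^\top$ permutes these subspaces. Fix one of them, $W$, and define the periodic sequences
$$E_t=A^tW^\perp,\qquad Y_t=Y_{E_t^\perp},\qquad H_t=\{x\in\mathbb Z^n:\theta\cdot x\in\mathbb Z\text{ for all }\theta\in Y_t\}.$$
They have three properties.

1. *$H_t$ is a lattice of full rank in $E_t$.* This holds because the data of $Y_t$ are rational and finite in number.
2. *$H_t\ne E_t\cap\mathbb Z^n$.* Otherwise any $\theta\in Y_t$ would be integer-valued on this direct summand of $\mathbb Z^n$. It would agree there with some $k\in\mathbb Z^n$, giving $\theta-k\in E_t^\perp$ and $0\in Y$.
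3. *Every successor of $x\in H_t$ lies in $H_{t+1}$.* For $\theta\in Y_{t+1}$ and $z=Ax$, the right side of (7) equals $1$. The left side is an average of unit complex numbers, so each of them equals $1$.

Put $I_t=\{i:e_i\in H_t\}$, and let $\mathbb R^{I_t}$ be the span of these $e_i$. If $(Ax)_j\notin\mathbb Z$, two successors of $x$ differ by $e_j$. So
$$x\in H_t,\ (Ax)_j\notin\mathbb Z\ \Longrightarrow\ j\in I_{t+1}.\tag{9}$$
Hence $AH_t\subset H_{t+1}+\mathbb R^{I_{t+1}}$. We claim that
$$A\,\mathbb R^{I_t}\not\subset\mathbb R^{I_{t+1}}\quad\text{for some }t.\tag{10}$$
Otherwise, for a period $p$, the map induced by $A^p$ on $E_0/\mathbb R^{I_0}$ preserves a full lattice, namely the image of $H_0$. Its determinant is then an integer. All its eigenvalues have modulus in $(0,1)$, so the quotient must be zero. Then $H_0=E_0\cap\mathbb Z^n$, contrary to property 2.

(a) Let $i\in I_t$. By (9), $e_j\in H_{t+1}$ whenever $A_{ji}\notin\mathbb Z$. Suppose that also $A_{j'i}=\pm1$. Subtracting integer multiples of these $e_j$ from a successor of $e_i$ gives $e_{j'}\in H_{t+1}$. So $Ae_i\in\mathbb R^{I_{t+1}}$ in all cases. This contradicts (10), and no obstruction exists.

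(b) If row $j$ satisfies the condition for a prime $p$, each step multiplies $x_j$ by a unit modulo $p$. So $e_j$ does not lead to $0$.

Conversely, take an obstruction. By (10), some $H_t$ contains some $e_i$. Property 2 then forces $E_t=\mathbb R^2$. So $Y_t=Y$ for all $t$, and $H_t=\mathbb Ze_i+N\mathbb Ze_j$ with $j\ne i$ and a fixed $N\ge2$. By (9) and property 3, $A_{ji}\in N\mathbb Z$ and $A_{jj}\in\mathbb Z$.

The set $Y$ contains a point $(k/N)e_j$ with $k\in\mathbb Z$. By invariance it contains every $(kA_{jj}^t/N)e_j$, and none of these is integral. So some prime factor of $N$ does not divide $A_{jj}$. □

## Error of Fuzzy Policy Iteration

We first treat the zero policy near the equilibrium. For fixed $b>0$, put $\phi^\sharp(x)=\sup_{\|y-x\|\le b\Delta}|\phi(y)|$. We say that the evaluation has *error constant* $c$ if, as $\Delta\to0$,
$$\sup_{\frac32\Omega_0}|D|=O(\Delta^2L),\qquad \int_{\Omega_0}(D-c\Delta^2L)^\sharp\,dx=o(\Delta^2L)\quad\text{for every }b.\tag{11}$$

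For absorbing $A$, Lemma 1 shows that the dual chain has a decay rate
$$\chi=-\lim_{t\to\infty}t^{-1}\log|\xi_t|\in[\log(1/\rho),\infty].$$
The rate is infinite exactly when the chain hits $0$. Define
$$c(A)=\sum_{i=1}^n\sum_{k\ge1}\frac{G_{ii}}{\pi^2k^2}\,\mathbb E\Big[\frac1\chi\,\Big|\,\xi_0=ke_i\Big],\qquad c_0=\frac{\operatorname{tr}G}{6\log(1/\rho)}.\tag{12}$$

**Theorem 3** Under Assumptions 1 and 2, suppose that the system is locally linear and $A$ is absorbing. Then the evaluation has error constant $c(A)$, and $0<c(A)\le c_0$.

*Proof* Put $g(z)=\sum_iG_{ii}\nu(z_i)$. Since $V$ is quadratic, $(PV-V)(\Delta z)=\Delta^2g(z)$. Combining (5), (8) and the series for $\nu$ gives the exact formula
$$D(x)=\Delta^2\sum_{i,k}\frac{G_{ii}}{\pi^2k^2}\,\mathbb E[\Sigma(x)\mid\xi_0=ke_i],\qquad \Sigma(x)=\sum_{t\ge0}\Big(1-\cos\frac{2\pi\xi_t\cdot x}{\Delta}\Big).\tag{13}$$
In the dual norm $\|\cdot\|_*$, the matrix $A^\top$ contracts by the factor $\alpha$. So Lemma 1 gives $0\le\Sigma\le2\tau+CL$. This proves the first part of (11).

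Fix a dual path. We show that $\Sigma/L\to1/\chi$ in $L^2(\Omega_0)$. If $\chi=\infty$, then $\Sigma\le2\tau$ and the claim is clear. Otherwise, fix $\eta\in(0,1)$.

The terms with $t\ge(1+\eta)L/\chi$ sum to $o(1)$. Those with $t<\tau$ or $|t-L/\chi|<\eta L/\chi$ contribute at most $4\eta L/\chi+O(1)$. For the remaining indices, if $\tau\le t<t'\le(1-\eta)L/\chi$, then
$$\|\xi_t\pm\xi_{t'}\|_*/\Delta\ge(1-\alpha)\|\xi_t\|_*/\Delta\to\infty$$
uniformly. By the Riemann–Lebesgue lemma, the corresponding cosines have pairwise inner products $o(1)$. So their sum has $L^2$ norm $o(L)$. Letting $\eta\to0$ proves the claim.

Minkowski's inequality and dominated convergence now give $D/(\Delta^2L)\to c(A)$ in $L^2(\Omega_0)$.

By (13), $\sqrt{D(x)}$ is a weighted $L^2$ norm of the function $\xi\mapsto1-\omega(\xi\cdot x/\Delta)$. Hence
$$\big|\sqrt{D(y)}-\sqrt{D(x)}\big|\le\sqrt{D(y-x)}.$$
For $\|y-x\|\le b\Delta$, the right side is $O(\Delta)$ by (5) and (6). So $|D(y)-D(x)|=O(\Delta^2\sqrt L)$, and (11) follows.

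The bound $c(A)\le c_0$ follows from $\chi\ge\log(1/\rho)$. For positivity, (5) can be written as
$$D(\Delta Z_0)=\Delta^2\,\mathbb E\sum_t\|X_t-Z_t\|^2.$$
Since $A$ is nonsingular, there are $k_1$ and $\epsilon>0$ with the following property. Each lattice point $y$ has at most $k_1$ predecessors $x$, and at most one of them has $\|y-Ax\|\le\epsilon$.

All paths from $\Omega_0/\Delta$ lie in $K$ at a time $N=\lceil CL\rceil$. Count backward from $K$. The number of points $X_0$ admitting such a path with at most $\eta N$ errors larger than $\epsilon$ is at most
$$|K|\sum_{j\le\eta N}\binom Njk_1^j=O(\Delta^{-1/2})$$
for a small fixed $\eta$. So $D\ge\epsilon^2\eta N\Delta^2$ outside a set of measure $O(\Delta^{n-1/2})$. Therefore $c(A)>0$. □

Formula (13) is not available for nonlinear maps. There we use the fact that an absorbing chain forgets its past.

**Theorem 4** Under Assumptions 1 and 2, the evaluation of a generic system has error constant $c_0$.

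*Proof* *Step 1: consequences of genericity.* The matrix $A$ is absorbing by Theorem 2(a). Its discriminant is nonzero, so it is diagonalizable.

Let $Av=\lambda v$ with $|\lambda|=\rho$, normalized so that some $v_j=1$. This equation expresses column $j$ of $A$ polynomially in $\lambda$, the other entries of $v$, and the other columns. So these $n^2$ numbers are algebraically independent. Consequently,
$$\sum_{s=0}^{\ell}\lambda^s\,k_s\cdot v\neq0\quad\text{for integer vectors }k_0,\dots,k_\ell\text{ not all zero}.\tag{14}$$

In a suitable norm, $A$ has operator norm $\rho$, and $DF(F^s(x))$ has norm at most $\rho+C\alpha^s$. So a product of $t$ consecutive Jacobians is $O(\rho^t)$. The chain rule bounds $D^2F^t$ by $C\sum_{s<t}\rho^{t-s}\rho^{2s}$. Thus $F^t=O(\rho^t)$ in $C^2(2\Omega_0)$.

*Step 2: reduction to a finite sum.* We may assume $b\ge\beta/(1-\alpha)$. For $x\in\frac32\Omega_0$, put $z_t=F^t(x)/\Delta$, and start (4) with $\|Z_0-z_0\|\le b$. By contraction, $\|Z_t-z_t\|\le b$ for all $t$.

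Let $N=\lfloor L/\log(1/\rho)\rfloor$. For $t\ge N$, the point $X_t$ lies in a finite set independent of $\Delta$. Each point of that set has a path to $0$ in the lattice chain. Since $F(\Delta l)/\Delta\to Al$, these paths have probabilities bounded below in (4) for small $\Delta$. So the expected number of times $t\ge N$ with $Z_t\ne0$ is bounded.

Taylor's formula gives
$$(PV-V)(\Delta z)=\Delta^2\big[g(z)+O(\Delta|z|+\Delta)\big],$$
and the left side vanishes at $z=0$. So (5) becomes
$$D(\Delta Z_0)/\Delta^2=\sum_{t<N}\mathbb E\,g(Z_t)+O(1).\tag{15}$$
This proves the first part of (11).

*Step 3: loss of memory.* For $\mathbf y=(y_0,\dots,y_\ell)$ and $\|d\|\le b$, consider the model chain
$$Z_0'=y_0+d,\qquad X_s'=\text{a rounding of }Z'_s,\qquad Z'_{s+1}=y_{s+1}+A(X'_s-y_s).$$
Put $\Phi(\mathbf y,d)=\mathbb E\,g(Z'_\ell)$. This function is continuous and $\mathbb Z^n$-periodic in each $y_s$. Its mean over $y_\ell$ is $\operatorname{tr}G/6$.

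Run the models for $d$ and for $0$ with the same variables $w$. By (3), their difference is the lattice chain started at $d$. Given $\epsilon>0$, (6) therefore provides an $\ell$ with
$$|\Phi(\mathbf y,d)-\Phi(\mathbf y,0)|\le\epsilon\quad\text{for all }\mathbf y\text{ and }\|d\|\le b.$$

The actual chain satisfies $Z_{s+1}=z_{s+1}+A(X_s-z_s)+O(\rho^s+\Delta)$. Condition on $Z_t$, and compare with the model for $\mathbf y=(z_t,\dots,z_{t+\ell})$ and $d=Z_t-z_t$. Only boundedly many lattice paths occur in either chain. Their probabilities are products of values of $\mu$, and both $\mu$ and $g$ are Lipschitz. Hence
$$\big|\mathbb E\,g(Z_{t+\ell})-\Phi(z_t,\dots,z_{t+\ell},0)\big|\le\epsilon+C_\ell(\rho^t+\Delta),\tag{16}$$
uniformly in the permitted $Z_0$.

*Step 4: equidistribution.* Approximate $\Phi(\cdot,0)$ uniformly by trigonometric polynomials with the same mean. By (15) and (16), it remains to prove that
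$$\frac1N\sum_{t<N}\omega(\rho^t\psi_t/\Delta)\to0\ \text{ in }L^2(\Omega_0),\qquad \psi_t=\rho^{-t}\sum_{s=0}^{\ell}k_s\cdot F^{t+s},\tag{17}$$
for integer vectors $k_s$ not all zero.

By Step 1, the $\psi_t$ are bounded in $C^2$. By (14), $|\nabla\psi_t(0)\cdot v|$ is a positive constant. So $|\nabla\psi_t|$ is uniformly bounded below on a fixed small ball.

Some $F^{t_0}$ maps $\Omega_0$ into this ball. It has nonsingular Jacobian, and $\psi_t=\rho^{-t_0}\psi_{t-t_0}\circ F^{t_0}$. So $|\nabla\psi_t|$ is uniformly bounded below on $\Omega_0$ for $t\ge t_0$.

For $t\ge t_0$ and $t'-t$ above a fixed threshold, the function $\phi=\psi_t-\rho^{t'-t}\psi_{t'}$ also has a bounded $C^2$ norm and a gradient bounded below. One integration by parts with the field $\nabla\phi/|\nabla\phi|^2$ gives
$$\int_{\Omega_0}\omega(\rho^t\phi/\Delta)\,dx=O(\Delta\rho^{-t}).$$
Now $\sum_{t<N}\Delta\rho^{-t}=O(1)$, and only $O(N)$ pairs $t\le t'<N$ were excluded. So the squared norm in (17) is $O(1/N)$. □

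We can now restore the choice of actions and state the main theorem.

**Theorem 5** Let Assumptions 1 and 2 hold.

(a) Suppose that the system is generic, and put $c=c_0$. Alternatively, suppose that it is locally linear with absorbing $A$, and put $c=c(A)$. Then proper policies exist for all small $\Delta$, Fuzzy-API started from any of them terminates, and
$$\frac{\hat V^*-V^*}{\Delta^2\log(1/\Delta)}\longrightarrow c\quad\text{in }L^1(\Omega).\tag{18}$$

(b) Suppose that the system is locally linear and $A$ is not absorbing. Then there is $\kappa>0$ such that $\int_\Omega|\hat V^h-V^*|\,dx\ge\kappa$ for every policy $h$ and all small $\Delta$.

*Proof* (a) *Step 1: the error of one projection.* A trajectory of finite cost tends to $0$. The same finite action sequence takes nearby states into $\Omega_0$, so $V^*$ is bounded on $\Omega'$ by compactness. Outside $\frac14\Omega_0$, the cost is at least some $r_0>0$. So all optimal trajectories lie in $\Omega_0$ after a fixed number $N_0$ of steps.

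Using a smooth cutoff, blend $V$ with the constant $\sup V^*$ to obtain a $C^2$ function $\tilde V\ge V^*$ that equals $V$ on $\Omega_0$. Then $V^*$ is the minimum over $U^{N_0}$ of the $N_0$-step costs with terminal cost $\tilde V$. Hence $V^*$ is Lipschitz, and $\psi=C|x|^2-V^*$ is convex for large $C$.

Put $J=PV^*-V^*$, so that $J=O(\Delta)$. The operator $P$ reproduces affine functions. Subtract from $\psi$ a supporting affine function at $x$. The remainder is nonnegative, and on the convex hull of the points $x\pm\delta e_i$ it is bounded by the sum of its values at these points. With $\delta$ a large multiple of $\Delta$, this gives
$$J^\sharp(x)\le\sum_i\big[\psi(x+\delta e_i)+\psi(x-\delta e_i)-2\psi(x)\big]+O(\Delta^2).$$
Along any segment parallel to $e_i$, the integral of the $i$th bracket telescopes to $O(\delta^2)$, since $\psi$ is Lipschitz. Thus
$$\int_\Omega J^\sharp\,dx=O(\Delta^2).\tag{19}$$

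*Step 2: termination.* Use $h^*$ on the cores. Outside $\Omega_0$, each fuzzy step lowers $V^*$ by at least $r_0-O(\Delta)$. So the chain enters $\Omega_0$ in bounded time, and afterward it uses only the zero action. By (11), this policy is proper and has uniformly bounded value. Hence Fuzzy-API terminates, and $\hat V^*$ is uniformly bounded.

Also, $\hat V^*\le\hat V^0<r_1$ on $\frac32\Omega_0$. So the final policy $\hat h$ is zero at the cores there, and $\hat V^*=\hat V^0$ on $\Omega_0$.

*Step 3: propagation.* Put $\mathcal E=\hat V^*-V^*$, so that $\mathcal E=P\mathcal E+J$. Let $x\in\Omega\setminus\frac12\Omega_0$.

First choose a core $y$ active at $x$ with $\mathcal E(y)\ge P\mathcal E(x)$, and set $x'=f(y,h^*(y))$. By (2) and the Bellman equation for $V^*$,
$$\mathcal E(x)\le\mathcal E(x')+|J(x)|,\qquad V^*(x')\le V^*(x)-r_0+O(\Delta).$$

Next choose instead an active core $y$ with $\mathcal E(y)\le P\mathcal E(x)$, and set $x'=f(y,\hat h(y))$. This choice gives $\hat V^*(y)\le\hat V^*(x)+O(\Delta)$. So
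$$\mathcal E(x)\ge\mathcal E(x')-|J(x)|,\qquad \hat V^*(x')\le\hat V^*(x)-r_0+O(\Delta).$$

When repeated, either construction reaches $\frac12\Omega_0$ within a fixed number $N_1$ of steps, and there $\mathcal E=D$. Its $j$th point is within $O(\Delta)$ of $\varphi(x)$, where $\varphi$ is a composition of $j$ maps $f(\cdot,u)$. So for large $b$,
$$|\mathcal E(x)-c\Delta^2L|\le\sum_\varphi\big[J^\sharp+1_{\Omega_0}(D-c\Delta^2L)^\sharp\big](\varphi(x)),$$
where the sum runs over all action sequences of length at most $N_1$.

Each $\varphi$ is a local diffeomorphism near the compact set $\Omega$. Hence $\int_\Omega\phi\circ\varphi\le C\int_\Omega\phi$ for $\phi\ge0$. Now (19) and Theorems 3 and 4 give (18).

(b) Let $d\in\mathbb Z^n$ not lead to $0$, and let $x\in\Omega_0$. Run the fuzzy chains of $h$ from $x$ and from $x+\Delta d$ with the same variables $w$. By (3), they occupy different cores as long as both use the zero action. So either a nonzero action is used, or their total cost is infinite. Thus
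$$\hat V^h(x)+\hat V^h(x+\Delta d)\ge r_1>2\max_{2\Omega_0}V^*.$$
Integrating over $\Omega_0$ completes the proof. □

## Scalar Systems and an Example

For a concrete family, take $f(x,u)=Ax+u$ and $r(x,u)=x^\top Rx+|u|^2$, with $A$ nonsingular and stable. Assumptions 1 and 2 hold when $\Omega$ is a large $\|\cdot\|$-ball.

### Scalar Systems

Every scalar gain $a$ with $0<|a|<1$ is absorbing, by Theorem 2(a). Write
$$c(a)=\frac{R\,\sigma(a)}{(1-a^2)\log(1/|a|)}.$$

**Corollary 1** For a locally linear scalar system under Assumptions 1 and 2:

1. $\sigma(a)=1/6$ if $a$ is transcendental, and $0<\sigma(a)<1/6$ if $a$ is algebraic.
2. $\sigma(p/q)=(1-q^{-2})/6$ for $p/q$ in lowest terms.
3. $\sigma$ is continuous exactly at the transcendental gains.

*Proof* By (12), $\sigma=\sum_kp_k/(\pi^2k^2)$, where $p_k$ is the probability that the dual chain from $k$ never hits $0$. Positivity follows from Theorem 3.

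1. Each $\xi_t$ is an integer polynomial in $a$ with leading coefficient $k$. So $p_k=1$ for transcendental $a$. If $a$ is algebraic, let $\sum_{s=0}^dk_sz^{d-s}$ be its minimal integer polynomial, with $k_0>0$. The path $\xi_t=\sum_{s\le t}k_sa^{t-s}$ is irrational for $0<t<d$ and ends at $\xi_d=0$. It has positive probability, so $p_{k_0}<1$.

2. If $q\mid k$, then $\xi_1=0$. Otherwise $\xi_1$ has negative valuation at some prime dividing $q$, and this valuation decreases at every step. So $p_k=1$ for $q\nmid k$. Summing the series gives the formula.

3. Fix $a$, $k$ and a small $\epsilon$. By Lemma 1, there are a time $t$ and finitely many paths, of total probability above $p_k-\epsilon$, with $0<|\xi_t|<\epsilon$. The same integer increments have these properties for all nearby gains $a'$. From such a point, the chain avoids $0$ with probability at least $\prod_{j\ge1}S((a')^j\xi_t)=1-O(\epsilon^2)$. So each $p_k$, and hence $\sigma$, is lower semicontinuous. The claim follows from part 1 and the density of the transcendental numbers. □

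For instance, the error constant at $a=1/2$ is three quarters of its limit along nearby transcendental gains.

### A Planar Example

The matrix
$$A=\begin{pmatrix}3/2&-1\\2&-1\end{pmatrix}$$
has spectral radius $1/\sqrt2$. It maps $(1,1)$ to $(1/2,1)$ and $(0,1)$ to $(-1,-1)$. So the lattice chain never leaves the set $\{\pm(1,1),\pm(0,1)\}$. By Theorem 5(b), refinement does not remove the error.

Replacing the entry $2$ by any nearby noninteger makes the matrix absorbing, by Theorem 2(b). The law (18) then holds.

## Discussion and Conclusion

Under Assumptions 1 and 2, we have found the leading error term of undiscounted Fuzzy-API for generic nonlinear systems, and a complete alternative for locally linear ones. In the generic case, a trajectory needs about $\log(1/\Delta)/\log(1/\rho)$ steps to shrink to the grid scale, and each step adds $\Delta^2\operatorname{tr}G/6$ on average. For locally linear systems, arithmetic relations in $A$ can lower the constant or destroy consistency. When (18) holds, its leading term does not depend on the state.

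The law concerns the computed value in $L^1$. It does not assert stability of the final policy on the original system. Singular Jacobians are not covered, and neither are nonlinear systems with a nongeneric Jacobian. In the latter case, higher-order terms may break the resonances during part of the descent, and finding the resulting constant is an open problem.
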